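# The Limits of Non-Bipartite Matching for Difference-in-Differences: Minimax Rates for Binary, Ordinal, and Continuous Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-bipartite matching extends difference-in-differences (DID) to non-binary treatments, and its target, the sample average DID ratio, requires no dose-response model. However, matches on continuous covariates are inexact, and it is not known how much of the resulting error a better design or estimator could remove. We study $I$ pairs formed from $N$ i.i.d. units with $d$ covariates and $K$ equally spaced dose levels ($K$ even, or $K=\infty$ for a continuous dose). We assume bounded outcomes, ignorability, overlap, and Lipschitz dependence on the covariates, with no smoothness across doses. We obtain three results. First, for every estimator and every outcome-blind design whose mean inverse squared dose gap is bounded, the worst-case error is at least of order

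$$I^{-1/2}+\min\big\{(I/N^2)^{2/d},\ (K/N^2)^{2/(d+4)}\big\}.$$

Without the restriction on gaps, the bound loses at most a logarithmic factor. Second, this rate is attained as $I\to\infty$, provided that the matched fraction stays below a limit set by overlap. The uncorrected DID ratio estimator then attains it if and only if $K\gtrsim I(I/N^2)^{4/d}$, which is $K\gtrsim N^{1-4/d}$ when a fixed fraction of the sample is matched. Third, for a continuous dose the lower bound holds for every outcome-blind design, even if the dose density and the outcome regression follow a known finite-dimensional linear model at each dose.

## 1 Introduction

Many difference-in-differences (DID) studies involve treatments that come in doses (Callaway et al., 2024). For such studies, Heng, Huang and Kang (2025) proposed pairing units that have similar covariates but different dose changes. Their estimand, the sample average DID ratio $\tau$, averages the unit-level slopes between the two doses in each pair. They showed that the corresponding average of observed slopes, $\widehat\tau$, is unbiased and gives intervals of length $O(I^{-1/2})$ from $I$ pairs, provided that doses are as if randomized within pairs. With continuous covariates this condition holds only approximately. How far, then, can their procedure be improved?

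For binary treatments, much is known. Inexact matching leaves a bias (Abadie and Imbens, 2006), which can invalidate randomization inference (Guo and Rothenhäusler, 2023). Jin (2026) showed that, with smooth regressions, the bias of optimal pair matching is negligible for $d\le3$ covariates and can be of order $N^{-2/d}$ for $d\ge4$. These results concern particular estimators, and under enough smoothness regression adjustment removes the bias (Abadie and Imbens, 2011). When the regression and the propensity score are both Lipschitz and $d\ge5$, the minimax rate for the population effect is $N^{-4/(d+4)}$ (Robins et al., 2009, 2017), which is faster than $N^{-2/d}$. Armstrong and Kolesár (2021) did find an optimality property of matching, in an analysis that conditions on the treatments and so does not exploit a smooth propensity score.

Less is known for other treatment types. Frazier et al. (2024) corrected the bias of non-bipartite matching for a related estimand, with guarantees that use the true generalized propensity score. Kramer et al. (2026) gave lower bounds for the vector of mean outcomes under many treatments. Neither determines the attainable accuracy for $\tau$, whose definition depends on pairs chosen after the doses are seen.

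In this note, we determine that accuracy up to constants. The note is organized as follows.

- In Section 2, we formulate a minimax problem in which the investigator chooses both the design and the estimator. The design also chooses the estimand, so a lower bound must rule out designs that select an easy target.

- In Section 3.1, we prove the lower bounds. They apply to every estimator, in contrast to the counterexamples above. For dose-separating designs that match a fixed fraction of the sample, with $d\ge5$, our bound exceeds the binary rate $N^{-4/(d+4)}$ by a factor of order $K^{2/(d+4)}$, until it reaches $N^{-2/d}$ and stops growing.

- In Section 3.2, we give designs and estimators that attain the bounds when overlap permits the required number of pairs. Bias correction then improves the rate exactly when $K$ is of smaller order than the squared ratio of the matching bias to the standard error. To our knowledge, this threshold and the rate's dependence on $K$ are new.

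Several tools come from earlier work. The lower bounds adapt the random-sign mixtures of Robins et al. (2009) and Kennedy et al. (2024). The continuous case is in the spirit of Robins and Ritov (1997). A bound on the distances in an arbitrary pairing, which we also need, appears in Cytrynbaum (2026). The corrected estimator follows the truncated higher-order expansions of Robins et al. (2008, 2017).

## 2 Matching Designs for DID with $K$ Dose Levels

### 2.1 The Model and the Estimand

There are two periods. Unit $n=1,\dots,N$ has covariates $X_n\in[0,1]^d$, a dose change $Z_n$, and potential outcome changes $Y_n(z)$. Heng et al. (2025) write $\Delta^Z$ and $\Delta^Y$ for these changes. We take the early-period dose to be common to all units, so that $Z_n$ determines the dose trajectory.

The dose change takes values in $\mathcal D_K=\{1/K,2/K,\dots,1\}$ for an even $K\ge2$, or in $\mathcal D_\infty=(0,1]$. Let $\nu$ be the uniform distribution on $\mathcal D_K$, and fix $\Lambda>1$.

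**Assumption 1** (Sampling, consistency, and ignorability). The triples $(X_n,Z_n,Y_n(\cdot))$ are i.i.d., $|Y_n(z)|\le1$, and $Y_n(\cdot)$ is independent of $Z_n$ given $X_n$. We observe $X_n$, $Z_n$, and $Y_n=Y_n(Z_n)$.

**Assumption 2** (Overlap and smoothness in the covariates). The pair $(X_n,Z_n)$ has a density $p$ with respect to $dx\,\nu(dz)$, and $\Lambda^{-1}\le p\le\Lambda$. For every $z$, both $p(\cdot,z)$ and $m(\cdot,z)=E\{Y_n(z)\mid X_n=\cdot\}$ are $\Lambda$-Lipschitz.

Let $\mathcal P_K$ be the set of distributions satisfying both assumptions. As in Heng et al. (2025), nothing is assumed about the shape of the dose-response relationship.

Consider $I$ disjoint pairs, each with two distinct doses. For a matched unit $n$, let $n'$ be its partner and put $w_n=1/(Z_n-Z_{n'})$. Sums involving $w_n$ run over the $2I$ matched units. The sample average DID ratio and its estimator are

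$$\tau=\frac1{2I}\sum_n w_n\{Y_n(Z_n)-Y_n(Z_{n'})\},\qquad \widehat\tau=\frac1I\sum_n w_nY_n .$$

Since $w_{n'}=-w_n$, we have

$$\tau=\frac{\widehat\tau}2+\frac1{2I}\sum_n w_nY_{n'}(Z_n),\qquad w_nZ_n+w_{n'}Z_{n'}=1. \tag{1}$$

### 2.2 Formulation of the Minimax Problem

A *design* is a rule that uses the covariates, the doses, and an independent random seed to return $I$ such pairs, or else to declare failure. An *estimator* $\widetilde\tau$ is any function of the seed and the observed data of all $N$ units, matched or not. When the design fails, we set $|\widetilde\tau-\tau|=\infty$.

**Condition 1** (Dose separation). Whenever the design returns pairs, $(2I)^{-1}\sum_nw_n^2\le M$, where $M$ is a fixed constant.

Any fixed dose caliper implies Condition 1. With homoskedastic noise, it is the condition under which the noise in $\widehat\tau$ has variance $O(1/I)$.

Our results involve the quantities

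$$\rho_1=(I/N^2)^{2/d},\qquad \rho_2=(K/N^2)^{2/(d+4)},\qquad \rho=I^{-1/2}+\min(\rho_1,\rho_2). \tag{2}$$

Note that $\rho_2\ge\rho_1$ exactly when $K\ge K^*$, where

$$K^*=I\rho_1^2=I(I/N^2)^{4/d}.$$

Both $I$ and $K$ may vary with $N$, while $d$ is fixed. All $O_P$ statements are uniform over $\mathcal P_K$.

## 3 The Minimax Rate under General Treatment Types

### 3.1 Lower Bounds

**Theorem 1.** Fix $d,\Lambda,M$, and $\epsilon>0$. There is $c>0$ such that the following hold for all large $N$, all $1\le I\le N/2$, and all $K$.

(a) For every design satisfying Condition 1 and every estimator,

$$\inf_{P\in\mathcal P_K}P\big(|\widetilde\tau-\tau|\le c\rho\big)\le\tfrac12+\epsilon. \tag{3}$$

(b) For every design and every estimator, (3) holds after $\rho_1$ is replaced by $\rho_1\{\log\min(K,N)\}^{-2/d}$ in the definition of $\rho$.

(c) For every design satisfying Condition 1, the estimator $\widehat\tau$ satisfies (3) with $I^{-1/2}+\rho_1$ in place of $\rho$.

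The obstacle is a small perturbation that is shared by the dose density and the outcome regression and is drawn afresh across doses. It leaves the distribution of a single observation unchanged on average, but it shifts the mean outcome at the partner's dose. Detecting it requires units that have nearby covariates and share the perturbation. Such units become rarer as $K$ grows. Avoiding it requires very close pairs, and the sample contains fewer than $I$ of those.

For a continuous dose, neither Condition 1 nor roughness in the covariates is needed.

**Theorem 2.** Fix $d,\Lambda$, and $\epsilon>0$. There is $c>0$ such that, for all large $N$, all $1\le I\le N/2$, and all $K\ge N^3$ (including $K=\infty$), every design and every estimator satisfy (3), in which now $\rho=I^{-1/2}+\rho_1$. This remains true if $X_n$ is known to be uniform and, for each $z$, the functions $p(\cdot,z)$ and $m(\cdot,z)$ are known to lie in the span of $1,\cos x_1,\sin x_1,\dots,\cos x_d,\sin x_d$.

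Thus even a correctly specified model in the covariates cannot improve the rate when its coefficients may vary freely with the dose. In particular, an oracle correction like that of Frazier et al. (2024) cannot be reproduced for $\tau$ with an estimated score, unless some structure across doses is assumed.

**Remark 1.** Let $\gamma\in(0,1]$ and $K\le N^{1/(\gamma d)}$. Theorem 1 then remains true if $p$ and $m$ must also be $\gamma$-Hölder in the dose with constant $\Lambda$; see Appendix A.4. For $d=5$, $I\asymp N$, and $K\asymp N^{1/5}$, for example, the bound $N^{-2/5}$ holds for jointly Lipschitz $p$ and $m$.

### 3.2 Designs and Estimators That Attain the Bounds

With few dose levels, poor overlap can make it impossible to match most units well (Sävje, 2022). We therefore restrict the matched fraction.

**Condition 2** (Attainable number of pairs). For a fixed $\lambda\in(0,1)$, we have $2I\le\lambda N$, and either $\lambda<1/(2\Lambda^2)$ or $K>\Lambda^2/(1-\lambda)$.

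The first alternative covers every $K$. The second allows any fixed fraction below one once $K$ exceeds a constant.

**The cube design.** This is a dose-separating form of coarsened exact matching (Iacus et al., 2012). A *level-$j$ cube* is a dyadic cube of side $2^{-j}$, and a *level-$j$ cell* is such a cube together with a single dose. Let $\Pi_jg$ average $g(\cdot,z)$ over each level-$j$ cube. Let $j(t)$ be the least integer with $2^{-j(t)}\le t$.

For a large constant $B$, put $V=BI/N^2$ if $I\le N/B$ and $V=B/N$ otherwise, and set $j_*=j(V^{1/d})$. Within each level-$j_*$ cube, form a maximal set of disjoint pairs whose doses differ by at least a small constant $\xi$. Keep $I$ of these pairs, failing if there are too few. All choices use only the doses and the cube memberships. Condition 1 holds with $M=\xi^{-2}$.

**The corrected estimator.** Suppose $K\le K^*$, which forces $d\ge5$ and $K\le N^{1-4/d}$. Set aside three folds $F_1,F_2,F_3$ of size $\lfloor\theta N\rfloor$, where $\theta$ is a small constant. Apply the cube design with $V=B/N$ to the remaining units to form $I_0=\lfloor\lambda N/2\rfloor$ pairs. For these pairs, write $\widehat\tau_0$ for the DID ratio estimator and define

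$$\mu(g)=\frac1{2I_0}\sum_nw_n\{g(X_{n'},Z_n)-g(X_n,Z_n)\}. \tag{4}$$

Put $h=(K/N^2)^{1/(d+4)}$ and

$$j_1=j\big((K/N)^{1/(d+2)}\big),\qquad j_0=j\big((K/N)^{1/d}\big),\qquad j_2=j(h).$$

From $F_1$, compute the histogram $\widehat p$, clipped to $[\Lambda^{-1},\Lambda]$, and the mean outcome $\widehat m$ on the level-$j_1$ cells, with $\widehat m=0$ on empty cells. Write $T_l=(X_l,Z_l)$, and let $Q_j(t)$ be the level-$j$ cell containing $t$. Define

$$\widehat r_j(t)=\frac{K2^{jd}}{|F_2|}\sum_{l\in F_2}\mathbf 1\{T_l\in Q_j(t)\}\frac{Y_l-\widehat m(T_l)}{\widehat p(T_l)},\qquad 
\widehat\delta_j(t)=\frac{K2^{jd}}{|F_3|}\sum_{l\in F_3}\frac{\mathbf 1\{T_l\in Q_j(t)\}}{\widehat p(T_l)}-1 .$$

Let $J$ be the largest integer with $2^{dJ}\le Nh^4/\log^2N$, and form the truncated product

$$\widehat s=\widehat r_{j_0}\widehat\delta_{j_0+J}+\sum_{u=1}^J(\widehat r_{j_0+u}-\widehat r_{j_0+u-1})\,\widehat\delta_{j_0+J-u}.$$

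The design returns a simple random sample of $I$ of the $I_0$ pairs, and the estimator is

$$\widetilde\tau=\widehat\tau_0+\mu(\widehat r_{j_2}-\widehat s). \tag{5}$$

**Theorem 3.** Suppose Assumptions 1–2 hold and $I\to\infty$.

(a) Under Condition 2, the cube design gives $\widehat\tau-\tau=O_P(I^{-1/2}+\rho_1)$.

(b) Under Condition 2 and $K\le K^*$, the estimator (5) gives $\widetilde\tau-\tau=O_P(I^{-1/2}+\rho_2)$.

(c) If $I=N/2$ and $K\ge N^\eta$ for a fixed $\eta>0$, there is a design that pairs all units, satisfies Condition 1 for some $M$, and gives $\widehat\tau-\tau=O_P(N^{-1/2}+N^{-2/d})$.

**Corollary 1.** Suppose $I\to\infty$ and Condition 2 holds. Consider all designs satisfying Condition 1 with a sufficiently large fixed $M$.

1. The minimax rate for $\tau$ over $\mathcal P_K$, in probability, is $\rho$.
2. The estimator $\widehat\tau$ attains this rate under some design if and only if $K\gtrsim K^*$.
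3. For $\alpha<1/2$, intervals of length $O_P(I^{-1/2})$ with uniform asymptotic coverage at least $1-\alpha$ exist if and only if $I\lesssim N^{8/(d+4)}$.

*Proof.* Part 1 combines Theorems 1(a) and 3. For part 2, $K\gtrsim K^*$ gives $\rho\asymp I^{-1/2}+\rho_1$. If instead $K/K^*\to0$ along a subsequence, then $K^*\to\infty$ and $\rho=o(\rho_1)$, so Theorem 1(c) applies. For part 3, $\rho\sqrt I$ is bounded exactly when $I\lesssim N^{8/(d+4)}$. Apply Theorem 3 in that case. Otherwise apply Theorem 1(a) to the midpoint of the interval. ∎

**Table 1.** The rates in Corollary 1 when $I\asymp N$.

| Covariates | Dose levels | Minimax rate | Is $\widehat\tau$ rate optimal? |
|---|---|---|---|
| $d\le4$ | any $K$ | $N^{-1/2}$ | Yes |
| $d\ge5$ | $K=o(N^{1-4/d})$ | $(K/N^2)^{2/(d+4)}$ | No |
| $d\ge5$ | $K\gtrsim N^{1-4/d}$ | $N^{-2/d}$ | Yes |

By Theorem 3(c), the last row also holds when every unit is matched.

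## 4 Discussion

This note locates the limit of the framework of Heng et al. (2025) under inexact matching. With a suitable design, their estimator is rate optimal among all estimators once there are enough dose levels, although for $d\ge5$ and $I\asymp N$ that rate is slower than $N^{-1/2}$. In that regime, approximate matches cannot be treated as exact, and no adjustment restores intervals of length $O(I^{-1/2})$. Such intervals require retaining at most of order $N^{8/(d+4)}$ pairs, or assuming more structure.

Three questions remain. We do not know whether the logarithm in Theorem 1(b) is needed, that is, whether a design can gain from pairing nearly equal doses. We have not determined the rate for continuous doses that enter smoothly. Finally, our upper bounds do not cover matching every unit when $K$ is small.

## Appendix A Proofs of the Lower Bounds

Throughout this appendix, $C$ depends only on $d$ and $\Lambda$, and $o(1)$ terms are uniform in the design, $I$, and $K$.

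### A.1 Two families of distributions

Let $K'=K$ if $K<\infty$, and $K'=2N^3$ otherwise. The *bin* of a dose $z$ is $\lceil K'z\rceil$. Let $z^\dagger$ be the element of $\mathcal D_K$ with $|z-z^\dagger|=1/2$. For $k\le K'/2$, let $\chi_k$ equal $1$ on bin $k$, $-1$ on bin $k+K'/2$, and $0$ elsewhere.

Our features $\phi_j$ are all the products $f(x)\chi_k(z)$, where $f$ ranges over one of two families. Here $c_0$ is a small constant depending on $d$ and $\Lambda$.

- **Local family** ($K<\infty$). Let $\varphi(t)=\cos(\pi t/2)\mathbf 1\{|t|<1\}$. Take $f(x)=\prod_{i=1}^d\varphi(x_i/h-q_i)$ for $q\in\mathbb Z^d$, and put $a=c_0h$. In this appendix $h$ is a bandwidth, chosen below, with $N(4h)^d\le1/(8e)$.
- **Global family** ($K\ge N^3$). Take $f(x)=d^{-1/2}\cos x_i$ and $f(x)=d^{-1/2}\sin x_i$ for $i\le d$, and put $a=c_0$.

In both families, $\sum_j\phi_j^2=1$ and $\phi_j(x,z^\dagger)=-\phi_j(x,z)$, and at most $C$ features are nonzero at any point.

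Let $\sigma$ and the $\zeta_j$ be independent uniform signs, and put

$$\psi=\sum_j\zeta_j\phi_j,\qquad p=1+a\psi,\qquad m(x,z)=\sigma az\{\psi(x,z)-a\}. \tag{6}$$

Given $X_n=x$, let $Y_n(z)$ have density $\{1+3m(x,z)y\}/2$ on $[-1,1]$, which has mean $m(x,z)$. Generate it by the quantile transform from an independent uniform variable attached to unit $n$ and the bin of $z$.

For small $c_0$, we have $|m|\le1/3$, and each choice of signs defines a member of $\mathcal P_K$ with uniform covariates. The global family lies in the submodel of Theorem 2. It suffices to bound the probability in (3) under the mixture over all signs, which we denote by $\mathbb P$.

Call two points *linked* if some feature is nonzero at both. Let $v$ bound the $dx\,\nu(dz)$-measure of the points linked to any given point. We may take $v=2(4h)^d/K$ in the local family and $v=2/K'$ in the global family. In both cases $Nv\le1/(8e)$ for large $N$.

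Links are unchanged when $z$ is replaced by $z^\dagger$, and $p(x,z)+p(x,z^\dagger)=2$. Hence the unordered sets $O_n=\{(X_n,Z_n),(X_n,Z_n^\dagger)\}$ are i.i.d. uniform whatever the signs, and they determine the link graph on the points $T_n=(X_n,Z_n)$. By counting spanning trees, the expected number of connected sets of $k$ units is at most

$$\binom Nk k^{k-2}v^{k-1}\le eN(eNv)^{k-1}. \tag{7}$$

In the local family, let $\bar b_n$ be the number of $l\ne n$ with $\|X_l-X_n\|_\infty<2h$. Let $\mathcal A$ be the event that every component size and every $1+\bar b_n$ is at most $\log N$. In the global family, let $\mathcal A$ be the event that there are no links. By (7) and the binomial bound $\mathbb P(\bar b_n\ge k)\le1/k!$, we have $\mathbb P(\mathcal A)\to1$ in both cases.

### A.2 The sign $\sigma$ cannot be detected

**Lemma 1.** The total variation distance between the laws of the observed data given $\sigma=1$ and given $\sigma=-1$ is at most $CNa^2\sqrt v$.

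*Proof.* Let $Q_0$ be the law under which all $(T_n,Y_n)$ are independent and uniform. Given the signs, the likelihood ratio of unit $n$ relative to $Q_0$ is

$$1+u_n=\{1+a\psi(T_n)\}\{1+3Y_nm(T_n)\}.$$

We have $|u_n|\le Ca\le1$. Since $E_\zeta\psi=0$ and $E_\zeta\psi^2=1$, we have $E_\zeta\{(1+a\psi)(\psi-a)\}=0$, and so $E_\zeta u_n=0$.

Condition on the sets $O_n$. Different components of the link graph involve disjoint sets of signs $\zeta_j$. The mixture likelihood ratio is therefore a product over components $S$ of the conditional densities $q_S=E_\zeta\prod_{n\in S}(1+u_n)$. If $|S|=1$, then $q_S=1$. In general, expanding the product gives $|q_S-1|\le C2^{|S|}a^2$.

The squared Hellinger distance is subadditive over products, and $(\sqrt q-1)^2\le(q-1)^2$. By (7), the squared Hellinger distance from either law to $Q_0$ is at most

$$Ca^4\sum_{k\ge2}4^keN(eNv)^{k-1}\le CN^2va^4 .$$

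Total variation is bounded by Hellinger distance, which proves the claim. ∎

### A.3 Reduction to a separation bound

Let $\mathcal H$ be the $\sigma$-field generated by the covariates, the doses, and the seed. For a matched unit $n$, let $t_n=(X_{n'},Z_n)$ be the unobserved point that appears in (1). Define

$$W^2=\frac1{4I^2}\sum_nw_n^2,\qquad L=\frac1{2I}\sum_nw_nZ_n\psi(t_n),\qquad \Delta=a\Big\{\frac a2-E(L\mid\mathcal H)\Big\}.$$

All gaps are at most one, so $W^2\ge1/(2I)$. By (1) and (6),

$$\tau=\frac{\widehat\tau}2-\sigma\Delta+R,\qquad R=\sigma a\{L-E(L\mid\mathcal H)\}+\mathcal E, \tag{8}$$

where $\mathcal E=(2I)^{-1}\sum_nw_n\{Y_{n'}(Z_n)-m(t_n)\}$.

Given $\mathcal H$, the sign $\sigma$ is uniform and independent of $\zeta$, and $\zeta$ has probability mass proportional to $\prod_l\{1+a\psi(T_l)\}$. This gives three facts.

- **(P1)** The groups of signs belonging to different components are independent. A sign whose feature vanishes at every unit is uniform and independent of the rest.
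- **(P2)** If unit $l$ is isolated and $\phi_j(T_l)\ne0$, then $E(\zeta_j\mid\mathcal H)=a\phi_j(T_l)$.
- **(P3)** If $\phi_j$ is nonzero at $N_j$ units, then $|E(\zeta_j\mid\mathcal H)|\le CaN_j$. Indeed, flipping $\zeta_j$ changes the log mass by at most $CaN_j$.

**Lemma 2.** For every design, every estimator, $t>0$, and $\epsilon\in(0,1)$,

$$\mathbb P(|\widetilde\tau-\tau|\le t)\le4t\sqrt I+o(1), \tag{9}$$

$$\mathbb P(|\widetilde\tau-\tau|\le t)\le\tfrac12+CNa^2\sqrt v+5\epsilon+\mathbb P(\text{no failure},\ \Delta\le2t/\epsilon^2)+o(1). \tag{10}$$

Moreover, for large $N$, $E(R^2\mid\mathcal H)\le2W^2$ on $\mathcal A$.

*Proof.* We work on the event that $\mathcal A$ holds and the design does not fail. Partners then have doses in different bins. Given the signs, the seed, and all observed data, the variables $Y_{n'}(Z_n)$ are therefore independent, with means $m(t_n)$, variances at most one, and densities at most one.

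We use the following result (Rudelson and Vershynin, 2015, Theorem 1.2). If independent random variables have densities bounded by one, then any linear combination with coefficient vector of unit Euclidean norm has density bounded by $\sqrt2$. Hence

$$\mathbb P(|\widetilde\tau-\tau|\le t\mid\mathcal H)\le2\sqrt2\,t/W, \tag{11}$$

which gives (9).

Next write $L=\sum_j\zeta_j\ell_j$, where $\ell_j=(2I)^{-1}\sum_nw_nZ_n\phi_j(t_n)$. Let $G_1$ be the largest size of a group in (P1). Let $G_2$ be the largest number of points $t_n$ at which one feature is nonzero. Applying the Cauchy–Schwarz inequality within each group and then within each $\ell_j$, and using $\sum_j\phi_j^2=1$, we obtain

$$\operatorname{Var}(L\mid\mathcal H)\le G_1\sum_j\ell_j^2\le G_1G_2W^2 .$$

In the local family, $G_1G_2\le C\log^2N$ and $a\le N^{-1/d}$. In the global family, $G_1G_2\le2d$ and $a=c_0$. In both cases $a^2G_1G_2\le1$ for large $N$. The term $\mathcal E$ is centered given $\mathcal H$ and the signs, so $E(R^2\mid\mathcal H)\le2W^2$.

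To prove (10), split according to $W$. By (11), the event $W\ge t/\epsilon$ contributes at most $3\epsilon$. On $W<t/\epsilon$, Chebyshev's inequality shows that $|R|>t/\epsilon^2$ has probability at most $2\epsilon^2$.

If $|R|\le t/\epsilon^2$, $|\widetilde\tau-\tau|\le t$, and $\Delta>2t/\epsilon^2$, then (8) shows that $\widehat\tau/2-\widetilde\tau$ has sign $\sigma$. This statistic is computed from the observed data and the seed. By Lemma 1, it has the correct sign with probability at most $1/2+CNa^2\sqrt v$. ∎

Inequality (9) gives the term $I^{-1/2}$ in every statement. A sum of two terms is at most twice the larger, so it remains to bound $\Delta$ from below. Errors of order $\epsilon$ are absorbed by rescaling $\epsilon$.

### A.4 Proofs of Theorems 1 and 2

**Proof of Theorem 2.** Use the global family, for which $Na^2\sqrt v\to0$. On $\mathcal A$, the point $t_n$ is linked only to $T_n$. By (P2),

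$$E\{\psi(t_n)\mid\mathcal H\}=\frac ad\sum_{i=1}^d\cos(X_{ni}-X_{n'i}).$$

This expression is symmetric in $n$ and $n'$. The second identity in (1) and the bound $1-\cos u\ge u^2/3$ for $|u|\le1$ give

$$\Delta\ge\frac{c_0^2}{6dI}\sum_{\text{pairs}}\|X_n-X_{n'}\|_2^2 .$$

Notice that the dose gaps have cancelled, whatever the design.

Put $r_0=\tfrac12(\epsilon I/N^2)^{1/d}$. Among all $\binom N2$ pairs of units, the expected number within distance $r_0$ is at most $\epsilon I/2$. With probability at least $1-\epsilon$ there are fewer than $I/2$ such pairs, and then $\Delta\ge c_0^2r_0^2/(12d)$ for every design. Now apply (10) with $t$ a small multiple of $\rho_1$. ∎

**Proof of Theorem 1.** Theorem 2 covers $K\ge N^3$. For finite $K$, use the local family and let

$$b_n=\#\big\{l\ne n':\ \|X_l-X_{n'}\|_\infty<2h,\ Z_l\in\{Z_n,Z_n^\dagger\}\big\}.$$

Every unit linked to $t_n$, other than $n'$, is counted by $b_n$. We claim that

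$$\big|E\{\psi(t_n)\mid\mathcal H\}+a\mathbf 1\{Z_n=Z_{n'}^\dagger\}\big|\le Cab_n. \tag{12}$$

There are three cases.

- If $b_n\ge1$, the claim follows from (P3).
- If $b_n=0$ and $Z_n\ne Z_{n'}^\dagger$, no unit is linked to $t_n$, and the conditional mean is zero by (P1).
- If $b_n=0$ and $Z_n=Z_{n'}^\dagger$, then $n'$ is isolated and $\psi(t_n)=-\psi(T_{n'})$. The conditional mean is $-a$ by (P2).

The indicator in (12) is symmetric within a pair. By (1), its contribution to $E(L\mid\mathcal H)$ is nonpositive. Therefore

$$\Delta\ge a^2\big(\tfrac12-C\Gamma\big),\qquad \Gamma=\frac1I\sum_n|w_n|b_n. \tag{13}$$

*Part (a).* Take $h=c_1\min(\rho_1,\rho_2)^{1/2}$ for a small constant $c_1$. Then $N(4h)^d\le1/(8e)$, and

$$Na^2\sqrt v\le C(N^2h^{d+4}/K)^{1/2}\le Cc_1^{(d+4)/2}.$$

Since $b_n\le\bar b_{n'}$, Condition 1 and the Cauchy–Schwarz inequality give

$$\Gamma^2\le\frac{2M}I\sum_{l=1}^N\bar b_l^2,\qquad E\sum_{l=1}^N\bar b_l^2\le CN^2h^d\le Cc_1^dI. \tag{14}$$

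For small $c_1$, Markov's inequality and (13) give $\Delta\ge a^2/4$ outside an event of probability $\epsilon$. Apply (10) with $t=\epsilon^2a^2/10$.

*Part (b).* Let $\omega(z,z')=\sum|y-z'|^{-1}$, where the sum is over $y\in\{z,z^\dagger\}\setminus\{z'\}$. If unit $l$ is counted by $b_n$, then $|w_n|\le\omega(Z_l,Z_{n'})$. Each unit is the partner of at most one other unit, so every design satisfies

$$I\Gamma\le\sum_{l\ne k}\mathbf 1\{\|X_l-X_k\|_\infty<2h\}\,\omega(Z_l,Z_k).$$

A harmonic sum gives $\int\omega(z,z')\,\nu(dz)\le C\log K$. Since $p\le\Lambda$, the right side has expectation at most $CN^2h^d\log K$. Take

$$h=c_1\min\{\rho_1(\log K)^{-2/d},\rho_2\}^{1/2}$$

and conclude as in part (a). For $K<N^3$, we have $\log K\le3\log\min(K,N)$.

*Part (c).* Take $h=c_1\rho_1^{1/2}$, so that (13) and (14) still hold. Write

$$\frac{\widehat\tau}2=\sigma a\Big(L'-\frac a2\Big)+\mathcal E',$$

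where $L'=(2I)^{-1}\sum_nw_nZ_n\psi(T_n)$ and $\mathcal E'=(2I)^{-1}\sum_nw_n\{Y_n-m(T_n)\}$.

By (P2) and (P3), $|E\{\psi(T_n)\mid\mathcal H\}-a|\le Ca\bar b_n$. Hence $|E(L'\mid\mathcal H)-a/2|\le Ca\Gamma'$, where $\Gamma'=I^{-1}\sum_n|w_n|\bar b_n$ also satisfies (14). The variance argument in Lemma 2 applies to $L'$ and $\mathcal E'$ as well. Together with (8), this gives

$$|\widehat\tau-\tau|\ge a^2\big(\tfrac12-C\Gamma-C\Gamma'\big)-|R'|,$$

where $E(R'^2\mid\mathcal H)\le8W^2\le4M/I$ on $\mathcal A$. This proves the claim when $\rho_1\sqrt I$ exceeds a large constant. Otherwise (9) proves it. ∎

For Remark 1, note that in the local family $p$ and $m$ vary by at most $Cc_0h$ across doses. Distinct doses differ by at least $1/K$, and $hK^\gamma\le1$. Both functions are therefore $\gamma$-Hölder with constant $Cc_0\le\Lambda$. The proofs above for the local family apply to every such $K$.

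## Appendix B Proof of Theorem 3

Constants may now also depend on $\lambda$ and $\eta$. Define $\mu$ as in (4) for the design under consideration. Given all covariates and doses, different pairs contribute independent terms to $\tau-\widehat\tau$. By (1),

$$\tau-\widehat\tau=\mu(m)+O_P(I^{-1/2}) \tag{15}$$

for every design that satisfies Condition 1 and fails with vanishing probability.

### B.1 The cube design

Let $K_0$ be the least integer exceeding $\Lambda^2/(1-\lambda)$, and take $\xi=1/(2K_0)\le1/4$.

**Lemma 3.** Under Condition 2, for large $B$, the cube design fails with probability tending to zero. For small $\theta$, the same holds for the design used in (5).

*Proof.* First let $V=B/N$. Given a cube, the dose density lies in $[\Lambda^{-2},\Lambda^2]$. An interval $[t,t+\xi)$ has $\nu$-measure at most $\nu_\xi=\max(1/K,2\xi)$. Its conditional probability is therefore at most

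$$\min\{\Lambda^2\nu_\xi,\ 1-\Lambda^{-2}(1-\nu_\xi)\}.$$

Under either alternative in Condition 2, this is bounded by a constant $q<1-\lambda$.

By maximality, the units left unpaired in a cube have doses in one such interval. Their total number is thus at most

$$U=\sum_Q\max_t\#\{n:X_n\in Q,\ Z_n\in[t,t+\xi)\},$$

where the sum is over the level-$j_*$ cubes. The Dvoretzky–Kiefer–Wolfowitz inequality in each cube, followed by Cauchy–Schwarz, gives $EU\le qN+CN/\sqrt B$. Changing one unit changes $U$ by at most one, so $U=EU+O_P(\sqrt N)$. For large $B$, more than $\lambda N$ units are paired with probability tending to one. The same argument applies after the folds are removed, provided that $(1-q)(1-3\theta)>\lambda$.

Now let $V=BI/N^2\le1/N$. Call a cube good if it contains a unit from the first half of the sample with dose at most $1/2$ and a unit from the second half with dose above $3/4$. Each good cube supplies a pair.

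A cube is good with probability at least a constant times $(N2^{-j_*d})^2$. The expected number of good cubes is therefore at least a constant times $BI$, which exceeds $2I$ for large $B$. Within each half, the occupancy indicators of different cubes are negatively correlated, and the two halves are independent. So the variance of the number of good cubes is at most its mean, and Chebyshev's inequality completes the proof. ∎

**Lemma 4.** Consider a cube design with $I$ pairs. For every bounded $g$ that is independent of the units being matched, $\mu(\Pi_{j_*}g)=0$, and for $j\ge j_*$,

$$\mu(g-\Pi_jg)=O_P\big\{(2^{-j}+I^{-1/2})\,\|g-\Pi_jg\|_\infty\big\}.$$

*Proof.* The first claim holds because partners share a cube. For the second, put $g_j=g-\Pi_jg$ and condition on the doses and the cube memberships, which fixes the pairs.

The covariates are then independent. On its cube $Q$, $X_n$ has density $\pi_n\propto p(\cdot,Z_n)$, and $|Q|\pi_n$ is $\Lambda^2$-Lipschitz. The function $g_j(\cdot,z)$ integrates to zero on each level-$j$ subcube. Subtracting a constant from $\pi_n$ on each subcube gives, for every $z$,

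$$\Big|\int_Qg_j(x,z)\pi_n(x)\,dx\Big|\le C2^{-j}\|g_j\|_\infty .$$

Since $|w_n|\le1/\xi$, this bounds the conditional mean of $\mu(g_j)$. Independence across pairs bounds its conditional variance by $C\|g_j\|_\infty^2/I$. ∎

**Proof of (a).** We have $\|m-\Pi_{j_*}m\|_\infty\le C2^{-j_*}$ and $2^{-2j_*}\le C\rho_1$. Apply (15) and Lemmas 3 and 4. ∎

### B.2 The corrected estimator

**Proof of (b).** Let $\tau_0$ be the estimand for all $I_0$ pairs. It is an average of bounded pair-level terms, so random subsampling gives $\tau-\tau_0=O_P(I^{-1/2})$. Since $h^2=\rho_2$, it suffices by (15) to prove that

$$\mu(m)-\mu(\widehat r_{j_2}-\widehat s)=O_P(h^2+N^{-1/2}). \tag{16}$$

For large $N$, we have $j_1\le\min(j_0,j_*)$ and $j_2\ge\max(j_0,j_*)$. Also, $Nh^4\ge N^{(d-4)/(d+4)}$, so $0\le J\le C\log N$.

*Pilot estimates.* Put $\kappa=(K/N)^{1/(d+2)}$. There are at most $CN$ level-$j_1$ cells. Each has an expected $F_1$-count of order $\kappa^{-2}$, which is at least a fixed positive power of $N$. Bernstein's inequality, a union bound, and Assumption 2 show that, with probability tending to one,

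$$\|\widehat p-p\|_\infty+\|\widehat m-m\|_\infty\le\epsilon_N:=C\kappa\sqrt{\log N}.$$

Condition on such an $F_1$, and define

$$e=m-\widehat m,\qquad \delta=p/\widehat p-1,\qquad r=(1+\delta)e .$$

These functions are bounded by $C\epsilon_N$ and are $C$-Lipschitz within each level-$j_1$ cube. We have $E\widehat r_j=\Pi_jr$ and $E\widehat\delta_j=\Pi_j\delta$. Since $\mu(\widehat m)=0$ and $e=r-r\delta+e\delta^2$,

$$\mu(m)=\mu(r)-\mu(r\delta)+\mu(e\delta^2). \tag{17}$$

*Bias.* We treat the three terms of (17) in turn. First, Lemma 4 gives

$$\mu(r-\Pi_{j_2}r)=O_P(h^2+N^{-1/2}).$$

For the second term, put $D_0=\Pi_{j_0}r$ and $D_u=\Pi_{j_0+u}r-\Pi_{j_0+u-1}r$ for $u\ge1$. Because $F_2$ and $F_3$ are independent, $s=E\widehat s=\sum_{u=0}^JD_u\,\Pi_{j_0+J-u}\delta$. Hence

$$r\delta-s=\sum_{u=0}^JD_u\,(\delta-\Pi_{j_0+J-u}\delta)+(r-\Pi_{j_0+J}r)\,\delta .$$

Here $\|D_0\|_\infty\le C\epsilon_N$, $\|D_u\|_\infty\le C2^{-j_0-u}$ for $u\ge1$, and $2^{-j_0}\le\kappa$. It follows that $\|r\delta-s\|_\infty\le C\kappa2^{-j_0-J}\log N$. Substituting the definitions of $j_0$ and $J$, and using $K=N^2h^{d+4}$, we get

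$$N^{-1/d}\|r\delta-s\|_\infty\le Ch^{2+4/d}(N/K)^{\frac2{d(d+2)}}\log^2N\le Ch^2N^{-\frac4{d(d+4)}}\log^2N .$$

Lemma 4 with $j=j_*$ now gives $\mu(r\delta-s)=O_P(h^2+N^{-1/2})$.

For the third term, $e\delta^2$ is $C\epsilon_N^2$-Lipschitz within each level-$j_*$ cube. For large $N$,

$$N^{-2/d}\epsilon_N^2\le N^{-2/(d+4)}(K/N)^{2/(d+4)}=h^2 .$$

Lemma 4 gives $\mu(e\delta^2)=O_P(h^2+N^{-1/2})$.

*Variance.* Condition also on the units used for matching. Then $\mu$ is a signed measure with $4I_0$ atoms, each of weight $O(1/N)$. Each atom is $(X_n,Z_n)$ or $(X_{n'},Z_n)$ for some matched $n$.

Let $\mathcal N$ count the ordered pairs of atoms that share a level-$j_0$ cell. If atoms indexed by $n$ and $l$ do so, then $Z_n=Z_l$, and $X_n$ and $X_l$ share a cube of level $\min(j_0,j_*)$. Such a cube has volume at most $\max(K,B)/N$. Thus $E\mathcal N\le CN$.

For $j\ge j_0$, put $A_j=K2^{jd}/N\ge1$. Directly from the definition of $\widehat r_j$,

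$$\big|\operatorname{Cov}\{\widehat r_j(t),\widehat r_j(t')\}\big|\le C\big[A_j\mathbf 1\{Q_{j_0}(t)=Q_{j_0}(t')\}+N^{-1}\big].$$

The same bound holds for $\widehat\delta_j$. The two estimators are independent and have bounded means, so the bound holds for $\widehat r_j\widehat\delta_k$ with $A_jA_k$ in place of $A_j$, whenever $j,k\ge j_0$. Summing over pairs of atoms gives

$$\operatorname{Var}\mu(\widehat r_{j_2})=O_P(A_{j_2}/N)=O_P(h^4),\qquad \operatorname{Var}\mu(\widehat r_j\widehat\delta_k)=O_P(A_jA_k/N).$$

The estimator $\widehat s$ is a signed sum of $2J+1$ such products, each with $A_jA_k\le C2^{dJ}$. The conditional standard deviation of $\mu(\widehat s)$ is therefore

$$O_P\{(2J+1)(2^{dJ}/N)^{1/2}\}=O_P(h^2).$$

Together with (17) and the bias bounds, this proves (16). ∎

### B.3 Matching every unit

**Proof of (c).** Fix an integer $k_0\ge5$ with $\eta k_0>1$. Order the units along a Hölder-$1/d$ space-filling curve, such as Hilbert's. Cut the list into consecutive blocks of even sizes between $2k_0$ and $4k_0$. The covariate diameters $D_S$ of the blocks $S$ satisfy $\sum_SD_S^d\le C$. Hence

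$$N^{-1}\sum_SD_S^2\le C(N^{-2/d}+N^{-1}).$$

In a block of size $2k$, sort the doses, breaking ties at random, and pair rank $i$ with rank $i+k$. Condition on all covariates, so that the blocks are independent.

A gap of at most $t$ forces $k_0+1$ doses of the block into an interval of length $t$. This has probability at most $C(t+1/K)^{k_0}$. In particular, a zero gap occurs somewhere with probability $O(NK^{-k_0})\to0$.

Set $w_n=0$ for zero gaps, and put $G_S=\max_{n\in S}|w_n|$. Nonzero gaps are at least $1/K$, so $P(G_S\ge1/t)\le Ct^{k_0}$, and therefore $EG_S^4\le C$. By Chebyshev's inequality, $(2I)^{-1}\sum_nw_n^2$ is below a constant $M$ with probability tending to one. The design declares failure if this does not hold or if some gap is zero.

The contribution of block $S$ to $2I\mu(m)$ is

$$H_S=\sum_{n\in S}w_n\{m(X_{n'},Z_n)-m(X_n,Z_n)\},\qquad |H_S|\le CD_SG_S .$$

Suppose the doses in $S$ were i.i.d. from the conditional dose density at one fixed covariate value in the block. The units would then be assigned to ranks uniformly, independently of the sorted doses, and $H_S$ would have mean zero.

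By Assumption 2, the true law has likelihood ratio $1+O(D_S)$ relative to this one. Hence $|EH_S|\le CD_S^2$, while $\operatorname{Var}(H_S)\le C$. Summing over blocks gives $\mu(m)=O_P(N^{-2/d}+N^{-1/2})$, and (15) completes the proof. ∎
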